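# Beyond Base-$(k+1)$ Graph: Expander Topologies with Finite-time Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse topologies for decentralized learning have been designed toward two separate goals. Expanders shrink the consensus error at a rate independent of the number of nodes $n$. Finite-time convergent topologies, such as the Base-$(k+1)$ Graph, remove the error exactly, but can leave it unchanged for logarithmically many rounds. We show that one topology can meet both goals, and call such topologies *Exact Expanders*. For every $n$, we construct a single static graph of constant degree that is an expander and reaches exact consensus in $\lceil\log_2 n\rceil$ rounds. For every $n$, maximum degree $k\ge1$, and $\delta>0$, we construct a deterministic sequence of undirected graphs that reaches exact consensus in $(1+\delta)\log_{k+1}n+O_\delta(1)$ rounds and halves the error in every $O_\delta(1)$ rounds. No topology can finish in fewer than $\log_{k+1}n$ rounds. Exact Expanders remove all logarithmic factors from the convergence rate of Decentralized SGD (DSGD) and attain the best rate possible at degree $k$. We also prove that the Base-$(k+1)$ Graph cannot attain this rate.

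## 1 Introduction

In decentralized learning, each node alternates between a gradient step and an averaging step with its neighbors. The maximum degree $k$ of the topology sets the cost of a round, so the designer must average as well as possible within this budget.

Two notions of good averaging have been pursued. The first is a *consensus rate independent of $n$*, as offered by expanders and EquiTopo [16]. The second is *finite-time convergence*: after a few rounds, every node holds the exact average. The 1-peer exponential graph has this property when $n$ is a power of two [22]. Takezawa et al. [19] obtained it for every $n$ and $k$ with the Base-$(k+1)$ Graph, using at most $2\log_{k+1}n+2$ rounds.

Neither notion implies the other. When $n$ is a power of $k+1$, the Base-$(k+1)$ Graph keeps large groups of nodes disconnected until its last round, and factors of $\log_{k+1}n$ enter the convergence rate of DSGD. Inserting rounds of an arbitrary expander repairs the connectivity but in general destroys exactness. This raises a question: *Can one sparse topology, on any number of nodes, contract like an expander and also reach exact consensus in nearly the minimum number of rounds?*

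We answer this question affirmatively (see Table 1).

- **Static topology (Theorem 1).** For every $n$ and $k\ge96$, one fixed mixing matrix of degree at most $k$ has consensus rate $O(1/\sqrt k)$ and reaches exact consensus in $\lceil\log_2n\rceil$ rounds. Time-varying graphs are therefore unnecessary, even when $n$ is prime.
- **Every degree (Theorem 2).** For every $k\ge1$, an $n$-independent consensus rate is compatible with exact consensus in $(1+\delta)\log_{k+1}n+O(\delta^{-2})$ undirected rounds.
- **DSGD (Theorems 3 and 4).** Finite-time convergent topologies attain the best DSGD rate among all topologies of degree $k$. On the Base-$(k+1)$ Graph, the heterogeneity term is provably larger by a factor of order $\sqrt k\log_{k+1}n$.

**Table 1.** Comparison of topologies. A dash means that no guarantee is given. The entry marked † holds when $n$ is a power of $k+1$.

| Topology | Rounds to exact consensus | Rounds to halve the error | Degree | Type | $n$ |
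|---|---|---|---|---|---|
| de Bruijn [3] | $\log_dn$ | $\log_dn$ | $d$ | static, directed | power of $d$ |
| EquiStatic [16] | – | $O(1)$ | $\Theta(\log n)$ | static | any |
| EquiDyn [16] | – | $O(1)$ in mean square | $1$ | random | any |
| Base-$(k+1)$ [19] | $2\log_{k+1}n+2$ | $\log_{k+1}n$ † | any $k$ | periodic, undirected | any |
| **Static Exact Expander** | $\lceil\log_2n\rceil$ | $O(1)$ | any $k\ge96$ | static, directed | any |
| **$k$-peer Exact Expander** | $(1+\delta)\log_{k+1}n+O(\delta^{-2})$ | $O(\delta^{-2})$ | any $k$ | periodic, undirected | any |

## 2 Related Work

**Finite-time Convergence.** Hypercubes, 1-peer exponential graphs, and hyper-cuboids give sparse exact averaging when $n$ factors suitably [13, 15, 22]. Delvenne et al. [3] used the static de Bruijn graph for this purpose. Jiang et al. [8] review static solutions and give factorizations with differing factors for arbitrary $n$. Janzer et al. [7] determine asymptotically the total number of pairwise exchanges needed. DSGD-CECA [4], based on [1], finishes in $\lceil\log_2n\rceil$ rounds, but stores an auxiliary model and is not doubly stochastic. None of these works gives an $n$-independent consensus rate. Indeed, a mixing matrix whose nontrivial eigenvalues all vanish can be a very poor expander [12].

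**Expanders.** Towers of lifts were proposed as a source of expanders by Bilu and Linial [2]. We use the Ramanujan lifts of [6, 11]; see [9] for recent explicit towers. One of our operations is the rotation map from the zig-zag product [14]. Changing the size of a matrix by exchanging two rectangular factors is a classical idea from symbolic dynamics [20]. Our contribution on this point is a sparse factor that works for every $n$ and preserves both expansion and exactness.

**Convergence of DSGD.** The standard analysis is [10], and [18] refines its dependence on the spectrum. Rates without logarithmic factors are already known on expanders [16]; the new point is to obtain them together with finite-time convergence. Our lower bounds adapt the piecewise quadratic function and the iterate-bias argument developed for Local SGD [5, 21].

## 3 Preliminary and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $J_n=\frac1n\mathbf 1\mathbf 1^\top$, omitting the subscript when it is clear. A matrix is *$q$-sparse* if each row and column has at most $q$ nonzero entries. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$.

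**Topology.** A *mixing matrix* is a nonnegative doubly stochastic matrix $W$. Its *maximum degree* is the largest number of nonzero off-diagonal entries in a row or column. A *topology* is a sequence $W_0,W_1,\dots$ of mixing matrices, where round $t$ maps $x$ to $W_tx$. It is *undirected* if every $W_t$ is symmetric.

**Definition 1.** The consensus rate of $W$ is $\beta(W)=\|W-J\|$. A topology *halves the error in $\tau$ rounds* if $\beta(W_{t+\tau-1}\cdots W_t)\le\frac12$ for every $t$.

**Definition 2.** A topology is *$\tau$-finite-time convergent* if $W_{\tau-1}\cdots W_0=J$.

Three elementary limits apply at maximum degree $k$. First, a product of $\tau$ rounds is $(k+1)^\tau$-sparse, so finite-time convergence requires $\tau\ge\log_{k+1}n$. Second, by Cauchy–Schwarz, every row $w$ of $W$ satisfies
$$\beta(W)^2\ge\Big\|w-\tfrac1n\mathbf 1\Big\|^2\ge\frac1{k+1}-\frac1n.\tag{1}$$
Third, a symmetric $W$ with $W^\tau=J$ equals $J$, so sparse static solutions must be directed.

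We use two published results in the constructions.

**Fact 1** ([19, Theorem 1 and Corollary 1]). For any $g,k\ge1$, the matrix $J_g$ is a product of at most $2\log_{k+1}g+2$ symmetric mixing matrices of maximum degree at most $k$.

A *$b$-lift* of a graph replaces each vertex by $b$ copies and each edge by a perfect matching between the copies. Its *new eigenvalues* are those on the vectors that sum to zero over the copies of each vertex.

**Fact 2** ([6]; [11] for $b=2$). For $b\ge2$ and $s\ge3$, every connected $s$-regular bipartite graph has a $b$-lift whose new eigenvalues have absolute value at most $2\sqrt{s-1}$.

## 4 Construction of Finite-time Convergent Expanders

We first work on $N$ virtual *cells*, where $N$ is a perfect power. We then transfer the construction to any number of nodes. Finally, we show how to meet any degree budget, including $k=1$.

### 4.1 Expanders that Erase Digits

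Let $b\ge2$ and $N=b^m$, and index the cells by $\mathbb Z_N$. For $0\le j\le m$, define
$$V_j=\{z\in\mathbb R^N: z_a\text{ depends only on }a\bmod b^j\}.$$
Set $V_j=V_0$ for $j<0$ and $V_j=V_m$ for $j>m$. Exact consensus amounts to descending from $V_m=\mathbb R^N$ to the constants $V_0$, erasing base-$b$ digits along the way. A tower of lifts gives an expander that never undoes this progress.

**Lemma 1.** Let $s=b^p\ge3$. There is an $s$-sparse mixing matrix $E$ on $\mathbb Z_N$ such that $\beta(E)\le2\sqrt{s-1}/s$, both $E$ and $E^\top$ preserve every $V_j$, and $E^\top V_p\subseteq V_0$. If $N\ge s$, its entries are $0$ or $1/s$. Otherwise $E=J_N$.

To erase digits, take $b=2$ and $d=2^h\ge2$, and define
$$(B_iz)_a=z_{da+i}\quad(0\le i<d),\qquad D=\frac1d\sum_{i=0}^{d-1}B_i.$$
Here $D$ is the de Bruijn matrix, and each $B_i$ maps $V_j$ into $V_{j-h}$. The product $DE$ therefore contracts as fast as $E$ and erases $h$ digits per round.

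### 4.2 Static and Cyclic Exact Expanders

Now suppose that $\nu$ nodes must represent the $N$ cells, where $\mu=\nu/N\ge2$ need not be an integer. Some nodes must be shared between cells, which makes values leak from one cell to the next. We choose the shares so that *the leak is identical at every boundary*. The leak then commutes with translation and preserves every $V_j$.

We build a $\nu\times N$ matrix $P$ as follows, with $e_a$ denoting the unit vector of cell $a$.

**Step 1.** For $-1\le a<N$, let $c_a=\lfloor(a+1)\mu+\frac12\rfloor$ and $\omega_a=(a+1)\mu-c_a$.

**Step 2.** For $0\le a<N$, let $u_a,v_a=\frac12\big(\omega_a\pm\sqrt{1/2-\omega_a^2}\big)$. Add the two *bridge rows*
$$(\tfrac12+u_a)e_a+(\tfrac12-u_a)e_{a+1},\qquad(\tfrac12+v_a)e_a+(\tfrac12-v_a)e_{a+1}.$$

**Step 3.** For $0\le a<N$, add $p_a=c_a-c_{a-1}-2$ *pure rows* equal to $e_a$.

For example, with $\nu=5$ and $N=2$, the rows are $(1,0)$, $(\frac12,\frac12)$, $(0,1)$, and $(\frac12\pm\frac{\sqrt2}4,\frac12\mp\frac{\sqrt2}4)$.

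**Lemma 2.** The matrix $P$ is nonnegative, has $\nu$ rows, and satisfies $0\le p_a\le\lceil\mu\rceil-2$. Moreover,
$$P\mathbf 1=\mathbf 1,\qquad P^\top\mathbf 1=\mu\mathbf 1,\qquad P^\top P=\mu I-\tfrac14\Delta,$$
where $(\Delta z)_a=2z_a-z_{a-1}-z_{a+1}$. In particular, $P^\top P$ preserves every $V_j$.

Given $n\ge2$, take $\nu=n$ and $N=2^m$ with $2\le n/N<4$. Put $\Phi(M)=PMP^\top/\mu$. We define

- the **Static Exact Expander** $W=\Phi(DE)$;
- the **Cyclic Exact Expander** $W_t=\Phi(B_{t\bmod d}E)$.

The cyclic version uses one branch of $D$ per round, which saves a factor of $d$ in the degree.

**Theorem 1.** Let $n\ge2$, and let $d\ge2$ and $s\ge4$ be powers of two.

(a) The Static Exact Expander is a $12ds$-sparse mixing matrix with
$$\beta(W)\le\frac{2\sqrt{s-1}}s\qquad\text{and}\qquad W^{\lceil\log_dn\rceil}=J.$$

(b) If $d\le s$, the Cyclic Exact Expander consists of $12s$-sparse mixing matrices. Any $\lceil\log_dn\rceil$ consecutive ones have product $J$. For all $t_0$ and $x$,
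$$\frac1d\sum_{t=t_0}^{t_0+d-1}\|(W_t-J)x\|^2\le\frac4s\|x\|^2.\tag{2}$$

The proofs are in Sec. A. For $k\ge96$, take $d=2$ and the largest $s$ with $24s\le k$. Then $\beta(W)\le\min\{\sqrt3/2,\,14/\sqrt k\}$. By (1), this order is optimal whenever $n\ge2(k+1)$.

### 4.3 $k$-peer Exact Expander

The map $\Phi$ multiplies the degree by a constant, which a small budget cannot absorb. For general $k$, we instead arrange most nodes in *lanes*, each a full copy of $\mathbb Z_N$, and let each lane erase one base-$(k+1)$ digit per round.

The leftover *spare nodes* fall behind. From time to time they trade their values with a bundle of lanes, which falls behind in their place. We use a different bundle for each trade, so many trades cost only one delay.

**Layout.** Let $b=k+1$ and $s=b^4$, and fix an integer $r\ge2$. If $n<(2rs+2)s$, repeat the sequence from Fact 1. Otherwise, let $N=b^m\ge s$ be the largest power of $b$ with $n/N\ge2rs+2$, and set
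$$\Lambda=\lfloor n/N\rfloor-2,\qquad\nu=n-\Lambda N\in[2N,3N).$$
There are $\Lambda$ lanes and $\nu$ spare nodes. Index the spare nodes by the rows of the matrix $P$ for this $\nu$, noting that $p_a\le1$. Fix $r$ disjoint *bundles* of five lanes each.

A lane is *at level $j$* if its vector of values lies in $V_j$. The spare nodes are at level $j$ if their vector lies in $PV_j$.

**Operations.** Each operation below consists of undirected rounds of degree at most $k$.

- *Erase.* A lane at level $j\ge1$ averages each set of $b$ cells that differ only in the digit of weight $b^{j-1}$. This takes one round and brings the lane to level $j-1$. For $j\le0$, the lane idles.
- *Average.* The operation $A$ averages the $\Lambda$ lane nodes of each cell, using Fact 1. The operation $A_i$ does the same within bundle $i$ only.
- *Trade.* Label the nodes of bundle $i$ as $(a,1),\dots,(a,5)$ for $a\in\mathbb Z_N$. The round $S$ joins $(a,1)$ to $(a+1,2)$ with weight $\frac12-u_a$, and $(a,3)$ to $(a+1,4)$ with weight $\frac12-v_a$. Give the two bridge rows of index $a$ the *partners* $(a,1)$ and $(a,3)$. Give the pure row $e_a$, if present, the partner $(a,5)$. The round $Y_\gamma$ joins each spare node to its partner with weight $\gamma$. Set $T_{i,\gamma}=SY_\gamma S$.
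- *Expand.* Form $\lfloor\Lambda/(2s)\rfloor$ disjoint sets of $2s$ lanes. Within each set, assign to every pair $(a,a')$ with $E_{aa'}>0$ one node of cell $a$ from the first $s$ lanes and one node of cell $a'$ from the last $s$ lanes, using each node once. The round $Z$ swaps the values of these two nodes. Set $H=AZA$ and $C=H^8T_{1,1}H^8$.

One period of the **$k$-peer Exact Expander** consists of four steps.

**Step 1.** Apply $C$ and set $j=m$.

**Step 2.** For $i=1,\dots,r$, let every lane perform $r$ Erase rounds, and then apply $A_iT_{i,1}A_i$. In the $i$-th pass, bundles $1,\dots,i-1$ start erasing from level $j-(i-2)r$. All other lanes start from level $j-(i-1)r$.

**Step 3.** Apply $C$ and decrease $j$ by $r(r-1)$. If $j>0$, return to Step 2.

**Step 4.** Apply $T_{1,\gamma}$ with $\gamma=\Lambda N/n$, followed by $A$.

**Theorem 2.** Let $n\ge2$, $1\le k<n$, and $0<\delta\le1$. For a suitable $r=O(1/\delta)$, the $k$-peer Exact Expander is an undirected topology of maximum degree at most $k$. It is $\tau$-finite-time convergent with
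$$\tau\le(1+\delta)\log_{k+1}n+O(\delta^{-2}),$$
and it halves the error in $O(\delta^{-2})$ rounds.

The proof is in Sec. B.

## 5 Decentralized SGD on Exact Expanders

We minimize $f=\frac1n\sum_if_i$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$. All nodes start from the same point $x^{(0)}$. The assumptions are the standard ones used in [19].

**Assumption 1.** $f(x^{(0)})-\inf f\le F_0$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Samples are independent across nodes and rounds. Stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption 4.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

DSGD with step size $\eta$ performs the update
$$x_i^{(t+1)}=\sum_j(W_t)_{ij}\big(x_j^{(t)}-\eta\nabla F_j(x_j^{(t)};\xi_j^{(t)})\big).$$
Let $\bar x^{(t)}$ be the node average. We say that DSGD *reaches accuracy $\epsilon$ in $R$ iterations* if $\frac1R\sum_{t<R}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\epsilon$.

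**Theorem 3.** Let $0<\delta\le1$. For every $n\ge2$ and $1\le k<n$, some Cyclic or $k$-peer Exact Expander of maximum degree at most $k$ has all three properties below.

(a) It reaches exact consensus within $(1+\delta)\log_{k+1}n+O_\delta(1)$ rounds.

(b) It halves the error in $O_\delta(1)$ rounds.

(c) Under Assumptions 1–4, for every $0<\epsilon\le LF_0/k$, DSGD with a suitable $\eta$ reaches accuracy $\epsilon$ in
$$R=O_\delta\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma+\zeta}{\sqrt k\,\epsilon^{3/2}}+\frac{k^{1/3}}\epsilon\Big)\cdot LF_0$$
iterations.

If $1+\delta$ in (a) is relaxed to $2+\delta$, then $k^{1/3}$ in (c) can be replaced by $1$.

For comparison, the guarantee in [19] is
$$O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\zeta\log_{k+1}n+\sigma\sqrt{\log_{k+1}n}}{\epsilon^{3/2}}+\frac{\log_{k+1}n}\epsilon\Big)\cdot LF_0.$$
The next theorem shows that our rate is optimal, with the last term included in the $2+\delta$ version. It also shows that no sharper analysis can close the gap for the Base-$(k+1)$ Graph.

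**Theorem 4.** Let $n\ge2(k+1)$ and $0<\epsilon\le LF_0/400$. Fix a topology of maximum degree at most $k$ and a step size $\eta>0$. Suppose that DSGD reaches accuracy $\epsilon$ in $R$ iterations on every problem satisfying Assumptions 1–4.

(a) Then
$$R=\Omega\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma+\zeta}{\sqrt k\,\epsilon^{3/2}}+\frac1\epsilon\Big)\cdot LF_0.$$

(b) If the topology is the Base-$(k+1)$ Graph with $n=(k+1)^m$, and $\epsilon\le\min\{LF_0/(400m),10^{-6}\zeta^2\}$, then
$$R=\Omega\Big(\frac{\zeta\log_{k+1}n}{\epsilon^{3/2}}\Big)\cdot LF_0.$$

The proofs are in Secs. C and D.

## 6 Conclusion

Expansion and finite-time convergence are compatible for every number of nodes and every degree. Both can be achieved by one static matrix of constant degree, or by undirected rounds whose number is within a factor $1+\delta$ of the minimum, up to an additive constant.

The results are theoretical. We have not optimized the constants or run experiments, and the lifts come from an existence theorem. One question remains open here: whether a single static matrix can have both $\beta=O(1/\sqrt k)$ and exact consensus time $O(\log_{k+1}n)$ as $k$ grows. Theorem 1(a) attains either bound, and attains both for fixed $k$.

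## A Proof of Theorem 1

**Proof of Lemma 1.** The case $N<s$ is immediate. Otherwise, start from $K_{s,s}$ and apply Fact 2 a total of $m-p$ times. Each lift is connected, because $2\sqrt{s-1}<s$.

Label both sides of the successive graphs by $\mathbb Z_{b^j}$, for $p\le j\le m$, so that the covering maps are reductions modulo $b^j$. Let $E_j$ be the biadjacency matrix divided by $s$. Thus $E_p=J_s$.

On functions of $a\bmod b^j$, the matrices $E_{j+1}$ and $E_{j+1}^\top$ act as $E_j$ and $E_j^\top$. The orthogonal complement of these functions is therefore invariant. On that complement, Fact 2 bounds the norm of $E_{j+1}$ by $2\sqrt{s-1}/s$.

By induction, $E=E_m$ has the stated consensus rate, and $E,E^\top$ preserve $V_j$ for $j\ge p$. Both map $V_p$ into $V_0$, which also covers $j<p$. ∎

**Proof of Lemma 2.** Since $|\omega_a|\le\frac12$, the numbers $u_a,v_a$ are real. They satisfy
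$$u_a+v_a=\omega_a,\qquad u_a^2+v_a^2=\tfrac14.$$
Hence $|u_a|,|v_a|\le\frac12$, and every row is a probability vector.

The difference $c_a-c_{a-1}$ is $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$, which gives the bounds on $p_a$. The number of rows is $c_{N-1}-c_{-1}=\nu$. Since $\omega_{-1}=\omega_{N-1}=0$, every column $a$, including $a=0$, sums to
$$p_a+(1+\omega_a)+(1-\omega_{a-1})=\mu.$$

A vector $y=(\frac12+u)e_a+(\frac12-u)e_{a+1}$ satisfies
$$yy^\top=\operatorname{diag}(y)-(\tfrac14-u^2)(e_a-e_{a+1})(e_a-e_{a+1})^\top.\tag{3}$$
A pure row satisfies $yy^\top=\operatorname{diag}(y)$. Sum these identities over all rows. The diagonal terms give $\mu I$. Each boundary has the same coefficient $(\frac14-u_a^2)+(\frac14-v_a^2)=\frac14$, so the remaining terms give $-\Delta/4$. Finally, translations of $\mathbb Z_N$ preserve every $V_j$. ∎

**Proof of Theorem 1.** Let $K=P^\top P/\mu$. This is a symmetric mixing matrix, so $\|P\|^2=\mu$. By Lemma 2, $\Phi$ sends mixing matrices to mixing matrices, and
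$$\Phi(J_N)=J_n,\qquad\|\Phi(M)\|\le\|M\|,\qquad\Phi(M')\Phi(M)=\Phi(M'KM).$$
The matrix $P$ has at most two nonzero entries per row and at most $p_a+4\le6$ per column. Thus $\Phi$ multiplies sparsity by at most $12$.

Suppose that mixing matrices $M_1,\dots,M_\tau$ each map $V_j$ into $V_{j-h}$ for all $j$, where $\tau=\lceil\log_dn\rceil$. Since $K$ preserves every $V_j$ and $\tau h\ge m$, the mixing matrix $M_\tau K\cdots KM_1$ has range in $V_0$. It therefore equals $J_N$, and
$$\Phi(M_\tau)\cdots\Phi(M_1)=J_n.\tag{4}$$

(a) The integers $da+i$, for $0\le a<N$ and $0\le i<d$, cover each residue modulo $N$ exactly $d$ times. Hence $D$ is a $d$-sparse mixing matrix. The product $DE$ is $ds$-sparse, maps $V_j$ into $V_{j-h}$, and satisfies $\|DE-J\|=\|D(E-J)\|\le\beta(E)$. The properties of $\Phi$ and (4) give the claim.

(b) If $N<s$, then $B_iE=J_N$. If $N\ge s$, then $B_i^\top\mathbf 1$ is $d$ times the indicator of $\{a\equiv i\pmod d\}$. This vector lies in $V_h\subseteq V_p$ and has mean one, so $E^\top B_i^\top\mathbf 1=\mathbf 1$. The rows of $B_iE$ are rows of $E$. It follows that $B_iE$ is a mixing matrix with entries $0$ or $1/s$.

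In both cases $B_iE$ is $s$-sparse, and (4) applies. The covering property from (a) also gives
$$\sum_i\|(B_iE-J)z\|^2=\sum_i\|B_i(E-J)z\|^2=d\|(E-J)z\|^2\le\frac{4d}s\|z\|^2.$$
Taking $z=P^\top x$ and using $\|P\|^2=\mu$ proves (2). ∎

## B Proof of Theorem 2

If $n<(2rs+2)s$, the sequence from Fact 1 has length $O(\log r)$. Every window of twice that length contains a full period, so both claims hold. We now consider the main case.

**Lemma 3 (Trade).** Suppose that all five lanes of bundle $i$ hold $y$ and the spare nodes hold $Px$. After $T_{i,\gamma}$, the spare nodes hold $P((1-\gamma)x+\gamma y)$. If $x,y\in V_j$, the vector of cell sums of the bundle lies in $V_j$. When $\gamma=1$, the spare nodes end with $Py$ regardless of their initial values.

*Proof.* Let $Q$ stack five copies of $I_N$, so that the bundle initially holds $Qy$. The rows of $SQ$ at the partners form exactly $P$. Let $P'$ consist of the other rows.

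The columns of $SQ$ sum to five. Its rows are the bridge rows, their mirror images under $u\mapsto-u$, and pure rows. By (3), $(SQ)^\top SQ=5I-\Delta/2$. Therefore
$$P'^\top P'=(5-\mu)I-\Delta/4.$$

After $S$ and $Y_\gamma$, the spare nodes hold the stated vector. The partners hold $P(\gamma x+(1-\gamma)y)$, and the rest of the bundle holds $P'y$. Applying $S$ again and summing within cells amounts to multiplying by $Q^\top S=(SQ)^\top$. The cell sums are thus
$$P^\top P(\gamma x+(1-\gamma)y)+P'^\top P'y,$$
which lies in $V_j$. The last assertion holds because $Y_1$ is a swap. ∎

**Lemma 4 (Expansion).** We have $\beta(C)\le\frac12$. After $C$, all lanes hold the same vector and the spare nodes are at level $m$. If all lanes and the spare nodes were at level $j$ before $C$, they remain at level $j$.

*Proof.* Let $y$ be the vector of cell means over all lanes. The operation $H$ fixes the spare nodes and puts
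$$\Big((1-\phi)I+\phi\frac{E+E^\top}2\Big)y$$
in every lane, where $\phi=2s\lfloor\Lambda/(2s)\rfloor/\Lambda\in[\frac12,1]$. In particular, $H$ reads only the cell sums of the lanes. The assertions about levels now follow from Lemmas 1 and 3.

Let $U$ be the orthogonal projection that replaces all lane values by their overall mean and fixes the spare nodes. Then $HU=UH=U$. Since $s\ge16$, we have $\beta(E)\le\frac12$, and hence $\|H-U\|\le\frac34$. This gives $\|H^8-U\|\le(3/4)^8<\frac18$. Writing $T=T_{1,1}$, we obtain
$$\|C-UTU\|\le\tfrac14.$$

Put $n_1=\Lambda N$. Let $x$ lie in the range of $U$, have sum zero, and take the value $c$ on the lanes. Its spare values sum to $-n_1c$, so
$$\|x\|^2\ge n_1c^2+n_1^2c^2/\nu.$$
By Lemma 3, every spare value of $Tx$ equals $c$. The lane values of $Tx$ therefore sum to $-\nu c$, and
$$\|UTx\|^2=\nu c^2+\nu^2c^2/n_1\le(\nu/n_1)^2\|x\|^2.$$
Thus $\beta(UTU)\le\nu/n_1\le3/\Lambda\le\frac14$, which proves $\beta(C)\le\frac12$. ∎

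**Exactness.** After Step 1, all lanes and the spare nodes are at level $m$. Suppose that they are at level $j$ when Step 2 begins. We claim that after pass $i$:

- bundles $1,\dots,i$ are at level $j-(i-1)r$;
- all other lanes and the spare nodes are at level $j-ir$.

By induction, the Erase rounds of pass $i$ bring bundles $1,\dots,i-1$ to level $j-(i-1)r$ and all other lanes to level $j-ir$. The spare nodes are still at level $j-(i-1)r$. By Lemma 3, the operation $A_iT_{i,1}A_i$ moves the spare nodes to level $j-ir$ and leaves bundle $i$ at level $j-(i-1)r$. This proves the claim.

After pass $r$, everything is at level $j-r(r-1)$, and Step 3 preserves this level. On reaching Step 4, all lane nodes therefore hold one value $c$, and all spare nodes hold one value $c'$.

The final trade gives each spare node $(\nu c'+\Lambda Nc)/n$, which is the global mean. By Lemma 3, the cell sums over the lanes are constant, so $A$ makes all lane values equal. Since the total sum is conserved, these values also equal the global mean.

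**Length.** Since $\Lambda\le3rb^5$, Fact 1 implements $A$ in $O(\log r)$ rounds. The same bound holds for $C$ and for Step 4. Each $A_i$ takes at most six rounds, so Step 2 takes at most $r(r+15)$ rounds. One period has length at most
$$\Big\lceil\frac m{r(r-1)}\Big\rceil\big(r^2+O(r)\big)+O(\log r)\le\big(1+O(1/r)\big)\log_{k+1}n+O(r^2).$$

Every window of $O(r^2)$ rounds contains a complete copy of $C$, and no mixing matrix increases the error. Such a window therefore halves the error. Taking $r$ to be a sufficiently large constant multiple of $1/\delta$, rounded up, completes the proof. ∎

## C Proof of Theorem 3

The Cyclic Exact Expander is guaranteed to contract at rate $O(1/\sqrt k)$ only on average over time. The following lemma shows that this suffices.

**Lemma 5.** Suppose that a topology halves the error in $\tau$ rounds, and that every $w$ consecutive rounds satisfy
$$\sum_t\|(W_t-J)x\|^2\le w\alpha^2\|x\|^2\quad\text{for all }x.\tag{5}$$
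Let $\Gamma=2\tau$. If $R\ge w$ and $\eta L\le1/\big(2\Gamma(1+\alpha w)^{2/3}\big)$, then
$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{2F_0}{\eta R}+\frac{2\eta L\sigma^2}n+16\eta^2L^2\Gamma^2\alpha^2(\sigma^2+\zeta^2).$$

*Proof.* Write $\langle a_t\rangle=\frac1R\sum_{t<R}\mathbb Ea_t$. For a matrix with $n$ rows, write $|M|^2=\|M\|_F^2/n$. Let $X_t$ and $G_t$ have the iterates and the stochastic gradients as rows, and let $g_t$ be the mean row of $G_t$. Define
$$h_t=\frac1n\sum_i\nabla f_i(x_i^{(t)}),\qquad\Xi_t=|(I-J)X_t|^2.$$
Then $\bar x^{(t+1)}=\bar x^{(t)}-\eta g_t$. Also, $\mathbb E\|g_t\|^2\le\mathbb E\|h_t\|^2+\sigma^2/n$ and $\|h_t-\nabla f(\bar x^{(t)})\|^2\le L^2\Xi_t$.

*Descent.* Smoothness and the identity $2u^\top v=\|u\|^2+\|v\|^2-\|u-v\|^2$ give
$$\mathbb Ef(\bar x^{(t+1)})\le\mathbb E\Big[f(\bar x^{(t)})-\frac\eta2\|\nabla f(\bar x^{(t)})\|^2-\frac\eta2(1-\eta L)\|h_t\|^2+\frac{\eta L^2}2\Xi_t\Big]+\frac{\eta^2L\sigma^2}{2n}.$$
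Summing and using $\eta L\le\frac12$, we obtain
$$\langle\|\nabla f(\bar x^{(t)})\|^2\rangle+\tfrac12\langle\|h_t\|^2\rangle\le\frac{2F_0}{\eta R}+\frac{\eta L\sigma^2}n+L^2\langle\Xi_t\rangle.\tag{6}$$

*Consensus error.* Unrolling the update gives
$$\sqrt{\Xi_t}\le\eta\sum_{u<t}2^{-\lfloor(t-1-u)/\tau\rfloor}\,|(W_u-J)G_u|.$$
The weights sum to at most $\Gamma$. By Cauchy–Schwarz and summation over $t$,
$$\langle\Xi_t\rangle\le\eta^2\Gamma^2\langle|(W_t-J)G_t|^2\rangle.\tag{7}$$

Let $\Psi_t$ have rows $\nabla f_i(\bar x^{(t)})-\nabla f(\bar x^{(t)})$. Independence of the noise and smoothness give
$$\mathbb E|(W_t-J)G_t|^2\le\frac{\sigma^2}n\|W_t-J\|_F^2+2\,\mathbb E|(W_t-J)\Psi_t|^2+2L^2\,\mathbb E\Xi_t.\tag{8}$$

Partition $\{0,\dots,R-1\}$ into at most $2R/w$ intervals of length at most $w$. Applying (5) to the unit vectors shows that the first term of (8) has time average at most $2\alpha^2\sigma^2$.

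For the second term, note that $|\Psi_t|\le\zeta$ and $|\Psi_{t+1}-\Psi_t|\le\eta L\|g_t\|$. On an interval $I$, write $\Psi_t$ as its initial value plus increments. The triangle inequality in $\ell_2(I)$, with (5) applied to each summand, yields
$$\Big(\sum_{t\in I}|(W_t-J)\Psi_t|^2\Big)^{1/2}\le\sqrt w\,\alpha\Big(\zeta+\eta L\sum_{u\in I}\|g_u\|\Big).$$
Squaring and summing over the intervals gives
$$\langle|(W_t-J)\Psi_t|^2\rangle\le4\alpha^2\zeta^2+2\alpha^2w^2\eta^2L^2\langle\|g_t\|^2\rangle.$$

Substitute these bounds into (7) and use $2\eta^2L^2\Gamma^2\le\frac12$. This gives
$$L^2\langle\Xi_t\rangle\le16\eta^2L^2\Gamma^2\alpha^2(\sigma^2+\zeta^2)+8(\eta L)^4\Gamma^2\alpha^2w^2\big(\langle\|h_t\|^2\rangle+\sigma^2/n\big).$$
The step-size condition implies $8(\eta L)^4\Gamma^2\alpha^2w^2\le\eta L\le\frac12$. Substitution into (6) proves the lemma. ∎

In Lemma 5, choose
$$\eta=\frac1L\min\Big\{\frac1{2\Gamma(1+\alpha w)^{2/3}},\ \frac{n\epsilon}{6\sigma^2},\ \frac{\sqrt\epsilon}{7\Gamma\alpha(\sigma+\zeta)}\Big\},\qquad R=\Big\lceil\frac{6F_0}{\eta\epsilon}\Big\rceil.$$
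Each of the three error terms is then at most $\epsilon/3$. In every case below, $w\le k\le LF_0/\epsilon\le R$. Thus DSGD reaches accuracy $\epsilon$ with
$$R=O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\Gamma\alpha(\sigma+\zeta)}{\epsilon^{3/2}}+\frac{\Gamma(1+\alpha w)^{2/3}}\epsilon\Big)\cdot LF_0.\tag{9}$$

Let $k_0=384^{1+2/\delta}$.

**Case $k<k_0$.** Use Theorem 2. Here $\Gamma=O(\delta^{-2})$, and (5) holds with $w=1$ and $\alpha=1\le\sqrt{k_0/k}$. Equation (9) gives both versions of the theorem.

**Case $k\ge k_0$.** Use Theorem 1(b), with $d$ the largest power of two satisfying $192d\le k$, and $s=16d$. The degree is at most $k$. By (2), every round has consensus rate at most $\frac12$, and (5) holds with $w=d$ and $\alpha^2=1/(4d)$.

Since $k+1\le384d$, we have $\alpha=O(1/\sqrt k)$ and $k+1\le d^{1+\delta}$. Hence $\lceil\log_dn\rceil\le(1+\delta)\log_{k+1}n+1$. Finally, $(1+\alpha w)^{2/3}=O(k^{1/3})$, so (9) gives (c).

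For the $2+\delta$ version, let $d$ be the largest power of two with $48d^2\le k$, and set $s=4d^2$. Every round has consensus rate at most $d^{-1/2}\le\frac12$. Now $w=d$ and $\alpha=1/d=O(1/\sqrt k)$, so $\alpha w=1$. The length bound follows from $k+1\le192d^2\le d^{2+\delta}$. ∎

## D Proof of Theorem 4

All instances in this section are one-dimensional.

**Restrictions on the step size.** Take $f_i(x)=\lambda x^2/2$ with no noise and $f(x^{(0)})=F_0$. The squared gradient at time $t$ is $2\lambda F_0(1-\eta\lambda)^{2t}$.

With $\lambda=L$, the accuracy guarantee fails if $\eta L\ge2$. With $\lambda=4\epsilon/F_0$, it fails if $\eta\lambda R\le\frac12$, since every squared gradient is then at least $2\epsilon$. Therefore
$$\eta L<2,\qquad R>\frac{F_0}{8\eta\epsilon}.\tag{10}$$

In what follows, put $\theta=\eta\lambda$. If $\theta\le\frac12$ and $\theta R\ge5$, then at least half of the times $t<R$ satisfy $\theta t\ge2$.

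**Lemma 6.** Let $0<\lambda\le L$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\lambda(3x+|x|)/4$. Run DSGD from zero with gradients $\varphi'(x_i)+z_i^{(t)}$, where $\mathbb E\sum_iz_i^{(t)}=0$. Let $a_t=\frac1n\sum_i\mathbb E|x_i^{(t)}|$. Suppose that $\theta w\le\frac12$, that $\theta R\ge5$, and that every $w$ consecutive values of $a_t$ have mean at least $\rho$. If DSGD reaches accuracy $\epsilon$ for $\varphi$ in $R$ iterations, then $\lambda\rho\le34\sqrt\epsilon$.

*Proof.* Put $y_t=-\mathbb E\bar x^{(t)}$ and $\kappa=1-3\theta/4$. Then $y_0=0$ and $y_{t+1}=\kappa y_t+\theta a_t/4$, so $y_t\ge0$. Since $\kappa^w\ge\frac12$,
$$y_{t+w}\ge\kappa^wy_t+\theta w\rho/8.$$
Iterate this inequality and use $1-\kappa^w\le3\theta w/4$. Whenever $\theta t\ge2$, we obtain
$$y_t\ge\frac\rho6(1-\kappa^{t-w})\ge\frac\rho{12}.$$
Since $|\varphi'(x)|\ge\lambda|x|/2$, averaging over $t<R$ gives $\epsilon\ge\lambda^2\rho^2/1152$. ∎

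**Proof of (a).** Set $\lambda=L/8$. By (10), we have $\theta<\frac14$ and $\theta R\ge5$.

First take $f_i(x)=\lambda x^2/2$, start from zero, and add independent noise $\pm\sigma$. When $\theta t\ge2$,
$$\mathbb E|f'(\bar x^{(t)})|^2=\frac{\theta^2\sigma^2}n\sum_{u<t}(1-\theta)^{2u}\ge\frac{\theta\sigma^2}{4n}.$$
It follows that $\eta L\sigma^2=O(n\epsilon)$.

Next use the setting of Lemma 6, with one of two choices of $z^{(t)}$. Below, $\chi$ and $\chi^{(t)}$ are independent uniform sign vectors.

- If $\sigma\ge\zeta$, let $f_i=\varphi$ and use the noise $z^{(t)}=\sigma\chi^{(t)}$.
- Otherwise, draw $z=\zeta(I-J)\chi$ once and let $f_i(x)=\varphi(x)+z_ix$, with no noise. Every draw satisfies Assumptions 1–4, so the accuracy guarantee also holds on average over the draw.

The Khinchin inequality $\mathbb E|v^\top\chi|\ge\|v\|/\sqrt2$ [17] and (1) give, in both cases,
$$\mathbb E|(W_tz^{(t)})_i|\ge\frac{\max\{\sigma,\zeta\}}{2\sqrt{k+1}}.$$

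Let $\psi(x)=x-\eta\varphi'(x)$, so that $|\psi(x)|\le|x|$. Applying $\psi$ coordinatewise, the update reads
$$\eta W_tz^{(t)}=W_t\psi(x^{(t)})-x^{(t+1)}.$$
Mixing matrices do not increase the $\ell_1$ norm. Hence
$$a_t+a_{t+1}\ge\frac{\eta\max\{\sigma,\zeta\}}{2\sqrt{k+1}}.$$
Lemma 6 with $w=2$ now gives $\eta L(\sigma+\zeta)=O(\sqrt{k\epsilon})$.

Substituting the three upper bounds on $\eta$ into $R>F_0/(8\eta\epsilon)$ proves (a). ∎

**Proof of (b).** Since $n\ge2(k+1)$, we have $m\ge2$. For $n=(k+1)^m$, the Base-$(k+1)$ Graph is the $k$-peer Hyper-hypercube Graph [19, Sec. 4.1 and Appendix A]. Its nodes split into $k+1$ equal parts. The first $m-1$ rounds act within the parts, and the last round averages groups containing one node from each part.

Set $\lambda=\min\{L,1/(2\eta m)\}$. Then $\theta m\le\frac12$. By (10) and the bound on $\epsilon$, we also have $\theta R\ge5$.

Take $f_i(x)=\varphi(x)+z_ix$, with no noise and initial point zero. Let $z_i=\zeta$ on $\lfloor(k+1)/2\rfloor$ parts, $z_i=-\zeta$ on equally many parts, and $z_i=0$ on the remaining part, if there is one. The iterates stay constant on each part, and all nodes agree at times divisible by $m$.

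Let $\ell_t$ be the value on a part with $z_i=-\zeta$ minus the value on a part with $z_i=\zeta$, measured $t$ rounds into a period. Then $\ell_0=0$, and
$$\ell_{t+1}\ge(1-\theta)\ell_t+2\eta\zeta\qquad(0\le t\le m-2).$$
Since $\theta m\le\frac12$, this gives $\ell_t\ge\eta\zeta t$ for $t<m$.

Each sign of $z_i$ covers at least one third of the nodes, so the mean absolute value of the iterates is at least $\ell_t/3$. Every $m$ consecutive values of $a_t$ therefore have mean at least $\eta\zeta(m-1)/6\ge\eta\zeta m/12$.

Lemma 6 with $w=m$ yields $\theta m\le408\sqrt\epsilon/\zeta<\frac12$. This forces $\lambda=L$, and hence $\eta L\le408\sqrt\epsilon/(\zeta m)$. Substitution into (10) proves (b). ∎
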